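# ON THE LIMITS OF PERTURBED SYSTEMS OF LINEAR INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the system defining a nonempty set $S=\{x\mid Gx\le g,\ Dx=d\}\subset\mathbb R^n$ contains hidden equalities, arbitrarily small perturbations can replace $S$ by a very different set. We determine all nonempty sets obtainable in the limit: they are the projections of certain block triangular systems, and each is reached along a polynomial curve of data of degree at most $2n+1$. For bounded $S$ and small $\varepsilon$, every nonempty set produced by a perturbation of size $\varepsilon$ is within Hausdorff distance $c\varepsilon^{1/(\mu+1)}$ of one of these limits, where $\mu\le n$ measures the nesting of the dependencies among the rows of $G$. No rank hypothesis is needed. If the perturbed set has a point satisfying the other inequalities with a fixed margin, the exponent becomes $1/\mu$, with $\mu$ computed from the hidden equalities alone. Examples for every $\mu\ge2$ show that this last exponent cannot be improved.

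**1. Preliminaries.** Let $S=\{x\mid Gx\le g,\ Dx=d\}$ be nonempty, where $G$ is a real $m\times n$ matrix with rows $G_i$, and $D$ is $l\times n$ and may be vacuous. Inequalities between vectors, strict or not, are read componentwise. We write $\mathbf 1$ for a vector of ones, $\|\cdot\|$ for the $\ell_\infty$-norm, and $M^\#$ for the pseudo-inverse of $M$. Data $G',g',D',d'$ of the same dimensions define a *perturbed set* $S'$, and the *size* of the perturbation is
$$\varepsilon=\max\{\|G'-G\|,\|g'-g\|,\|D'-D\|,\|d'-d\|\}.$$
The letter $c$ denotes positive constants, not always the same, which do not depend on the perturbation. The only outside result needed in our proofs is that of [Hoffman (1952)].

HOFFMAN'S THEOREM. *There is a constant $c_0$, depending only on $G$ and $D$, such that every $x$ is within distance $c_0(\|(Gx-g)^+\|+\|Dx-d\|)$ of $S$.*

Here $v^+$ is the positive part of $v$. In particular,
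$$\operatorname{dist}(s',S)\le c\varepsilon(1+\|s'\|)\quad\text{for all }s'\in S'.\tag{1.1}$$
Thus $S$ cannot grow much, but it can collapse. Split $Gx\le g$ into $Ax\le a$ and $Bx\le b$, where the latter consists of the *hidden equalities*, the inequalities that are tight at every point of $S$. It was proved in [Daniel (1973)] that there is no collapse if $S'$ is nonempty and the perturbation preserves the rank of $\binom BD$. Each $s\in S$ for which $\varepsilon(1+\|s\|)$ is small is then within $c\varepsilon(1+\|s\|)$ of $S'$. Daniel also gave examples in which the rank changes and $S'$ stays far from $S$.

We ask what happens in such examples. *Into which sets can $S$ collapse, and how near must $S'$ be to one of them?* To be precise, write $S_\nu\to T$ if every point of $T$ is a limit of points $s_\nu\in S_\nu$ and every cluster point of such a sequence lies in $T$. For nonempty compact sets in a common ball this is convergence in the Hausdorff metric. We call a nonempty set $T$ a **limit set** of the system if $S_\nu\to T$ for some perturbed sets whose sizes tend to zero. Every limit set is a closed convex subset of $S$.

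The earlier work known to us is of two kinds. The first gives conditions under which the feasible set or its Hoffman constant is stable, or computes the best constant in estimates such as (1.1); see [Dantzig, et al. (1967)], [Robinson (1975)], [Luo and Tseng (1994)] and [Camacho, et al. (2025)]. The second fixes one curve of data and studies the limit along it; see [Jeroslow (1973)] and [Pervozvanskii and Gaitsgori (1988)]. Closest to this paper are [Avrachenkov, et al. (2012), (2016)]. For data depending linearly on a parameter, and under extended Slater conditions, they describe the limiting program by adjoining successive layers of variables. Our block triangular systems are in the same spirit. We know, however, of no description of the whole family of limit sets and of no estimate for the distance to it. Straight lines of data turn out not to produce the whole family.

In § 2 we collect some facts about a single perturbed set. In § 3 we show how varied limit sets can be and define the systems that describe them. The classification and the distance estimate are proved in § 4, and § 5 contains the lower bounds.

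**2. On the structure of a perturbed set.** We first choose a point of $S'$ at which every slack has its typical magnitude. This requires a point with $G'x<g'$, which costs nothing. Replacing $g'$ by $g'+\tau\mathbf 1$ with $\tau>0$ makes every point of a nonempty $S'$ strictly feasible. By Hoffman's theorem for $G'$ and $D'$, it moves $S'$ by a Hausdorff distance that tends to zero with $\tau$. We call this *loosening*.

LEMMA 2.1. *Let $x^*\in S'$ satisfy $G'x^*<g'$. There is $z\in S'$ with $\|z-x^*\|\le1$ whose slack vector $\sigma=g'-G'z$ satisfies $\sigma\ge\frac12(g'-G'x^*)$ and*
$$|G_i'(x-z)|\le 2m\,\sigma_i\,(1+\|x-z\|)\quad\text{for all }x\in S'\text{ and all }i.\tag{2.2}$$

*Proof.* Let $x_i$ maximize the $i$th slack over $\{x\in S'\mid\|x-x^*\|\le2\}$, and put $z=\frac12x^*+\frac1{2m}\sum_i x_i$. The first two assertions are clear. If $x\in S'$ and $\|x-z\|\le1$, then the $i$th slack at $x$ lies between $0$ and $2m\sigma_i$, so $|G'_i(x-z)|\le2m\sigma_i$. If $\|x-z\|>1$, apply this to $z+(x-z)/\|x-z\|$. ∎

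The next two lemmas are used to identify and to construct limits.

LEMMA 2.3. *Let $z_\nu\to z$, $X_\nu\to X$, $H_\nu\to H$ and $h_\nu\to h>0$. Suppose that $Hu\le0$ and $Xu=0$ together imply $u=0$. Then*
$$z_\nu+X_\nu\{u\mid H_\nu u\le h_\nu\}\ \to\ z+X\{u\mid Hu\le h\}.$$

*Proof.* If $Hu\le h$ and $0<\theta<1$, then $H_\nu(\theta u)\le h_\nu$ for large $\nu$. Letting $\theta\to1$ shows that $z+Xu$ is a limit of points of the sets on the left. Conversely, suppose that $H_\nu u_\nu\le h_\nu$ and that $X_\nu u_\nu$ converges along a subsequence. Then $u_\nu$ is bounded along it, since otherwise a cluster point of $u_\nu/\|u_\nu\|$ would contradict the hypothesis. Any cluster point $u$ of the $u_\nu$ satisfies $Hu\le h$. ∎

LEMMA 2.4. *Let $L'$ be an affine subspace of $L=\{x\mid Dx=d\}$ of dimension at least $n-l$. There are $D_1,d_1$ such that $L'=\{x\mid(D+tD_1)x=d+td_1\}$ for every $t\ne0$.*

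*Proof.* Take $z\in L'$ and write $\ker D=(L'-z)\oplus W$ and $\mathbb R^n=\ker D\oplus W'$. Then $\dim W\le l-\operatorname{rank}D$. Let $D_1$ vanish on $L'-z$ and on $W'$ and map $W$ injectively into a complement of the range of $D$. Put $d_1=D_1z$. ∎

We now define the integer that governs our estimate. Regard the rows of $G$ as linear functionals on $\ker D$, and understand rank and independence in this sense. As in matroid theory [Oxley (2011)], a set $K$ of at least two rows is *connected* if it has no partition into nonempty parts $K',K''$ with $\operatorname{rank}K=\operatorname{rank}K'+\operatorname{rank}K''$. The **depth** $\mu(\mathcal I)$ of a set $\mathcal I$ of rows is the greatest length $\mu$ of a chain
$$K_1\subset K_2\subset\dots\subset K_\mu\subseteq\mathcal I$$
of connected sets with strictly increasing ranks. If $\mathcal I$ has no connected subset, we put $\mu(\mathcal I)=1$. We write $\mu(G)$ and $\mu(B)$ for the depths of the rows of $G$ and of $B$.

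Along such a chain both $\operatorname{rank}K$ and $|K|-\operatorname{rank}K$ are positive and strictly increasing. Hence $k$ rows of rank $r$ have depth at most $\max\{1,\min(r,k-r)\}$. The depth is $1$ if every $r$ of the rows are independent. It is also $1$ for a set consisting of independent rows and their negatives.

Give the rows in $\mathcal I$ positive weights $\sigma_i$. Run through them in order of increasing weight, keeping each row that is independent of those already kept. This produces a *greedy basis* $J$. For $i\in\mathcal I\setminus J$ we have $G_i=\sum_{j\in J}C_{ij}G_j$ on $\ker D$, and $C_{ij}\ne0$ implies $\sigma_j\le\sigma_i$. Grouping constraints by the magnitudes of their slacks is familiar from [Vavasis and Ye (1996)].

Fix $\eta\in(0,1)$. Whenever $C_{ij}\ne0$, draw an arc $i\to j$; if moreover $\sigma_j\ge\eta\sigma_i$, draw also an arc $j\to i$. We call these the *ordinary arcs*.

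LEMMA 2.5. *If a path of ordinary arcs leads from $i\in\mathcal I\setminus J$ to $j\in J$, then $\sigma_j\le\eta^{1-\mu}\sigma_i$, where $\mu=\mu(\mathcal I)$.*

*Proof.* Consider the undirected graph with an edge $i'j'$ whenever $C_{i'j'}\ne0$. For $\tau\ge\sigma_i$, let $K(\tau)$ be the component containing $i$ of the subgraph on the rows of weight at most $\tau$. With each nonbasic row, $K(\tau)$ contains all the basic rows in its expansion. So it has at least two rows, and its rank is the number of its basic rows. It is connected: in a partition with additive ranks each minimal dependency would lie within one part, so no edge would join the parts.

Suppose that $\sigma_i\le\tau<\sigma_j$, and let $j'$ be the first basic row on the path with $\sigma_{j'}>\tau$. Each nonbasic row preceding $j'$ is either $i$ or is entered from a basic row of weight at most $\tau$. It therefore has weight at most $\tau/\eta$. The same bound holds for $j'$, whose weight does not exceed that of its predecessor. Thus $j'\in K(\tau/\eta)\setminus K(\tau)$, and $K(\tau/\eta)$ has greater rank than $K(\tau)$.

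If $\sigma_j>\eta^{1-\mu}\sigma_i$, the sets $K(\eta^{-k}\sigma_i)$, $0\le k\le\mu$, would form a chain of length $\mu+1$. ∎

**3. Introduction to limit sets.** The inequalities $x_2\le0$, $-x_2\le0$ define a line in the plane. If the first is changed to $x_2\le t(x_1+1)$, the perturbed sets tend as $t\downarrow0$ to the half-line $x_1\ge-1$, $x_2=0$. Up to translation this is one of Daniel's examples. It might suggest that each hidden equality can contribute only one new facet. In fact the small slacks can act as auxiliary variables, and far more is possible.

PROPOSITION 3.1. *Let $S$ be defined by $Ax\le a$, $Ex\le e$, $-Ex\le-e$, where $E$ has $r$ independent rows. Then every nonempty set*
$$T=\{x\in S\mid Px+Wu\le p\text{ for some }u\},$$
*in which $P$ and $W$ have $r$ rows, is a limit set.*

*Proof.* Put $y=Ex-e$ and $\rho(x)=p-P(x-E^\#y)$. Then $\rho(x)=p-Px$ on $S$, and $\rho$ is unchanged when a vector in the range of $E^\#$ is added to $x$. Let $J$ index a basis of the rows of $W$. For $i\notin J$ write $W_i=\sum_jC_{ij}W_j$ and put $\psi_i=\rho_i-\sum_jC_{ij}\rho_j$. Using the slacks of the rows in $J$ as variables, we see that $T=S\cap U$, where $U$ is the polyhedron
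$$U=\Big\{x\ \Big|\ \text{there are }s_j\ge0\text{ with }\psi_i(x)+\sum_{j\in J}C_{ij}s_j\ge0\text{ for all }i\notin J\Big\}.$$
Consider the perturbed system
$$Ax\le a+t\mathbf 1,\qquad y\ge0,\qquad y_j\le t\ \ (j\in J),\qquad y_i\le t^3\psi_i(x)+t\sum_{j\in J}C_{ij}y_j\ \ (i\notin J).$$
Its solutions lie in $U$, as the choice $s_j=y_j/t^2$ shows. So all cluster points as $t\downarrow0$ lie in $T$. Conversely, let $x\in T$, with corresponding $s_j$. Put $v_j=t^2s_j$ for $j\in J$ and $v_i=0$ otherwise. Then $x+E^\#v$ solves the system for small $t$ and tends to $x$. ∎

Thus writing $r$ independent equations as pairs of inequalities admits as a limit every nonempty subset of $S$ that is cut out by an extended formulation with $r$ inequalities. For example, a $q$-dimensional subspace of $\mathbb R^{3q+1}$, described by $4q+2$ inequalities, can collapse to the polytope $\sum_{i=1}^q|\xi_i|\le1$, which has $2^q$ facets. By the construction in [Ben-Tal and Nemirovski (2001)], a plane described by $O(k)$ such pairs can collapse to a regular $2^k$-gon.

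In these examples different rows and variables live on different scales. The following definition records the scales.

DEFINITION 3.2. A *staircase system* consists of

- a point $z\in S$;
- a matrix $Q$ with $p\ge n-l$ independent columns, such that $DQ=0$;
- nonnegative integer *levels* $\alpha_1,\dots,\alpha_m$ for the rows of $G$ and $\beta_1,\dots,\beta_p$ for the columns of $Q$;
- an $m\times p$ matrix $H$ and an $m$-vector $h>0$.

With $X$ denoting the result of replacing the columns of $Q$ of positive level by zeros, we require that
$$H_{ij}=0\ \text{ if }\alpha_i<\beta_j,\qquad H_{ij}=(GQ)_{ij}\ \text{ if }\alpha_i=\beta_j,\qquad(GQ)_{ij}=0\ \text{ if }\alpha_i>\beta_j;\tag{3.3}$$
$$h_i=(g-Gz)_i\ \text{ if }\alpha_i=0,\qquad(g-Gz)_i=0\ \text{ if }\alpha_i>0;\tag{3.4}$$
$$Hu\le0\text{ and }Xu=0\text{ imply }u=0.\tag{3.5}$$
The *shadow* of the system is the polyhedron $z+X\{u\mid Hu\le h\}$.

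In words, one puts $G$ in block upper triangular form, keeps the diagonal blocks, erases the blocks above them, and fills in the blocks below them at will, subject to (3.5). The half-line above is the shadow for $z=0$, $Q=I$, $\alpha=(1,1)$, $\beta=(0,1)$, $H=\begin{pmatrix}-1&1\\0&-1\end{pmatrix}$ and $h=\frac12\mathbf 1$.

**4. The main results.** We begin with the classification.

THEOREM 4.1. *The limit sets are exactly the shadows of the staircase systems. Moreover, each limit set $T$ is the limit as $t\downarrow0$ of perturbed sets whose data are polynomials in $t$ of degree at most $2(n-\dim T)+1$, equal at $t=0$ to $G,g,D,d$.*

*Proof.* Let $T$ be a shadow. Since $h>0$, its dimension is the number of columns of level zero. So there are at most $n-\dim T$ distinct positive column levels. Renumber them $2,4,6,\dots$, and give each positive row level not among them the odd number in the appropriate gap. This preserves (3.3)–(3.5) and makes $\alpha_i\le2(n-\dim T)+1$.

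Put $E(t)_{ij}=t^{\alpha_i-\beta_j}H_{ij}$ if $\alpha_i>\beta_j$, and $e(t)_i=t^{\alpha_i}h_i$ if $\alpha_i>0$. Let all other entries of $E(t)$ and $e(t)$ be zero. Define
$$G(t)=G+E(t)Q^\#,\qquad g(t)=g+E(t)Q^\#z+e(t).$$
Perturb the equations by Lemma 2.4 so that their solution set is $z+\operatorname{range}Q$.

Substitute $x=z+X(t)u$, where $X(t)=Q\operatorname{diag}(t^{\beta_j})$, and divide the $i$th inequality by $t^{\alpha_i}$. By (3.3) and (3.4) the result is $H(t)u\le h$, where
$$H(t)_{ij}=t^{\beta_j-\alpha_i}\big(GQ+E(t)\big)_{ij}\to H_{ij}.$$
Also $X(t)\to X$. By Lemma 2.3 the perturbed sets tend to $T$.

Conversely, let $S_\nu\to T$, where $S_\nu$ has data $G_\nu,g_\nu,D_\nu,d_\nu$. After loosening, we may take a convergent sequence of strictly feasible points of the $S_\nu$. Lemma 2.1 then supplies a bounded sequence $z_\nu$, with slack vectors $\sigma^\nu>0$. Let $\Sigma_\nu=\operatorname{diag}(\sigma_i^\nu)$. Passing to a subsequence, assume that $p=\dim\ker D_\nu$ is constant; clearly $p\ge n-l$.

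Let the columns of $Q_\nu$ be an orthonormal basis of $\ker D_\nu$ that diagonalizes the quadratic form $\|\Sigma_\nu^{-1}G_\nu x\|_2^2$. We can then choose $\lambda_j^\nu\in(0,1]$ so that, with
$$X_\nu=Q_\nu\operatorname{diag}(\lambda_j^\nu),\qquad H_\nu=\Sigma_\nu^{-1}G_\nu X_\nu,$$
the matrix $\binom{X_\nu}{H_\nu}$ has orthonormal columns. We have $S_\nu=z_\nu+X_\nu\{u\mid H_\nu u\le\mathbf 1\}$. Along a further subsequence, $z_\nu,Q_\nu,X_\nu,H_\nu$ converge to $z,Q,\bar X,\bar H$. Here $z\in S$, $DQ=0$, and both $Q$ and $\binom{\bar X}{\bar H}$ have orthonormal columns.

Suppose that $\bar Hu\le0$ and $\bar Xu=0$. For each $\theta>0$ we have $z_\nu+\theta X_\nu u\in S_\nu$ for large $\nu$. Then (2.2) gives $\theta\|H_\nu u\|\le2m(1+\theta\|X_\nu u\|)$, and in the limit $\theta\|\bar Hu\|\le2m$. As $\theta$ is arbitrary, $\bar Hu=0$, and hence $u=0$. Lemma 2.3 now yields
$$T=z+\bar X\{u\mid\bar Hu\le\mathbf 1\}.$$

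It remains to find the levels. We may assume that the ratio of any two of the bounded positive sequences $1,\sigma_i^\nu,\lambda_j^\nu$ converges in $[0,\infty]$. Put two sequences in the same class if this limit is finite and positive. Number the classes $0,1,2,\dots$ in decreasing order of magnitude, and choose a representative $\omega_k^\nu$ of class $k$, with $\omega_0^\nu=1$. Let $\alpha_i$ and $\beta_j$ be the classes of $\sigma_i^\nu$ and $\lambda_j^\nu$, and put
$$h_i=\lim\frac{\sigma_i^\nu}{\omega^\nu_{\alpha_i}},\qquad\gamma_j=\lim\frac{\lambda_j^\nu}{\omega^\nu_{\beta_j}},\qquad H_{ij}=\frac{h_i\bar H_{ij}}{\gamma_j}=\lim\,(G_\nu Q_\nu)_{ij}\frac{\omega^\nu_{\beta_j}}{\omega^\nu_{\alpha_i}}.$$
The last ratio tends to $0$, $1$ or $\infty$ according as $\alpha_i<\beta_j$, $\alpha_i=\beta_j$ or $\alpha_i>\beta_j$. Since $H_{ij}$ is finite, this gives (3.3). Since $\sigma^\nu\to g-Gz$, we have (3.4). Finally, $\bar X=X\operatorname{diag}(\gamma_j)$. In the variables $\gamma_ju_j$, therefore, (3.5) holds and $T$ is the shadow. ∎

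In particular every limit set is an affine image of a polyhedron with at most $m$ facets. Proposition 3.1 shows that, for equations written in pairs, this has a converse up to a factor of two in the number of hidden equalities.

Under Daniel's rank hypothesis $S'$ is near one particular limit set, namely $S$. We now show that without the hypothesis it is still near some limit set.

THEOREM 4.2. *Let $R,\theta>0$. There are positive constants $c$ and $\varepsilon_0$, depending only on $G,g,D,d,R,\theta$, with the following property. Let the perturbation have size $\varepsilon\le\varepsilon_0$, and let $S'$ contain a point $x^*$ with $\|x^*\|\le R$. Take either*

(a) $\kappa=\mu(G)+1$, *or*

(b) $\kappa=\mu(B)$, *provided that $Ax^*\le a-\theta\mathbf 1$.*

*Then there is a limit set $T$ such that each point $s$ of either of the sets $S'$, $T$ is within distance*
$$c\,\varepsilon^{1/\kappa}(1+\|s\|)^2$$
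*of the other.*

*Proof.* We may assume $0<\varepsilon<1$. Put $\eta=\varepsilon^{1/\kappa}$. Let $\mathcal I$ consist of all rows of $G$ in case (a), and of the rows of $B$ in case (b). Put $\mu=\mu(\mathcal I)$. We write $f_i(x)=g_i-G_ix$ and $f_i'(x)=g_i'-G_i'x$ for the slacks, and $L$, $L'$ for the solution sets of the original and perturbed equations. The plan is to give the rows levels and then discard terms that are small relative to the slack of their row.

*Step 1. Normalization.* Let $\Phi$ be an affine map with $\|\Phi x-x\|\le c\varepsilon(1+\|x\|)$. For small $\varepsilon_0$ it is invertible. Substituting $\Phi^{-1}x$ for $x$ describes $\Phi(S')$ by a perturbation of size at most $c\varepsilon$, with equal slacks at corresponding points. It suffices to prove the estimate for $\Phi(S')$. We make two such changes.

The first is $\Phi x=x-D^\#\big((D-D')x-(d-d')\big)$. On $L'$ this equals $x-D^\#(Dx-d)$, which lies in $L$. So we may assume $L'\subseteq L$. Next loosen the system, changing the data and the set by at most $\varepsilon$, and take $z$ and $\sigma$ from Lemma 2.1. Then $\|z\|\le c$ and $\|\sigma\|\le c$. In case (b) we also have
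$$\sigma_i\ge\theta/4\ \text{ for the rows of }A,\qquad\sigma_i\le c\varepsilon\ \text{ for the rows of }B.\tag{4.3}$$
The first bound comes from Lemma 2.1. The second comes from (1.1), because the slacks of $B$ vanish on $S$.

Let $J$ be a greedy basis of $\mathcal I$ for the weights $\sigma_i$. Fix vectors $Y_j\in\ker D$ with $G_iY_j=-\delta_{ij}$ for $i,j\in J$. There are only finitely many possible sets $J$, so constants may depend on these choices. Our second change is
$$\Phi x=x+\sum_{j\in J}\big(f_j'(x)-f_j(x)\big)Y_j.$$
It maps $L$ into itself and satisfies $f_j(\Phi x)=f'_j(x)$. So we may also assume that $f_j'=f_j$ for $j\in J$, and we call this function $y_j$. Inequality (2.2) persists with $2m$ replaced by a constant $c_1\ge1$.

From now on $j$ ranges over $J$. For $i\notin J$ write
$$f_i=\varphi_i+\sum_jC_{ij}y_j,\qquad f_i'=\varphi_i'+\sum_jC_{ij}'y_j,$$
where $C_{ij}=-G_iY_j$ and $C'_{ij}=-G'_iY_j$. The affine functions $\varphi_i,\varphi'_i$ are invariant under translation by the $Y_j$, and
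$$|C_{ij}'-C_{ij}|\le c\varepsilon,\qquad|\varphi_i'(x)-\varphi_i(x)|\le c\varepsilon(1+\|x\|).$$
For $i\in\mathcal I\setminus J$ the $C_{ij}$ are the coefficients of § 2, and $\varphi_i$ is constant on $L$.

*Step 2. Levels.* We claim that all rows can be given nonnegative integer levels $\lambda_i$ so that, for $i\notin J$ and $j\in J$,
$$C_{ij}\ne0\ \Rightarrow\ \lambda_i\le\lambda_j;\qquad\qquad\lambda_i>0\ \Rightarrow\ \varphi_i=0\text{ on }L;\tag{4.4}$$
$$C_{ij}\ne0,\ \lambda_i<\lambda_j\ \Rightarrow\ \sigma_j\le c\eta\sigma_i;\qquad\qquad\lambda_j>0\ \Rightarrow\ \sigma_j\le c\eta;\tag{4.5}$$
$$\lambda_i\le\lambda_j\ \Rightarrow\ \varepsilon\sigma_j\le c\eta\sigma_i;\qquad\qquad\lambda_i=0\ \Rightarrow\ \varepsilon\le c\eta\sigma_i.\tag{4.6}$$

Take the ordinary arcs on $\mathcal I$ for the parameter $\eta$. Add a vertex $*$ of weight $\sigma_*=1+\|\sigma\|$. Let $\gamma\in(0,1)$ be a constant to be chosen. Draw a *strict arc* from $k\in J\cup\{*\}$ to $i\in\mathcal I\setminus J$ whenever
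$$\sigma_i<\gamma(\varepsilon/\eta)\sigma_k.$$
Suppose that a walk leaves $k$ by a strict arc and then reaches $j\in J$ by ordinary arcs. By Lemma 2.5,
$$\sigma_j<\gamma\,\varepsilon\eta^{-\mu}\sigma_k.\tag{4.7}$$
Now $\varepsilon\eta^{-\mu}$ equals $\eta$ in case (a) and $1$ in case (b). Hence the tails of successive strict arcs on a walk have strictly decreasing weights, and the number of strict arcs on a walk is bounded.

Let $\lambda_i^0$ be the greatest number of strict arcs on a walk ending at $i$. This function does not decrease along ordinary arcs, increases along strict arcs, and vanishes at $*$. In case (a) put $\lambda=\lambda^0$. In case (b) put $\lambda=\lambda^0+1$ on $\mathcal I$ and $\lambda=0$ on the rows of $A$.

For $i\in\mathcal I$, the left-hand implications in (4.4)–(4.6) now follow, respectively, from the presence of the ordinary arc $i\to j$, the absence of the ordinary arc $j\to i$, and the absence of a strict arc from $j$ to $i$.

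In case (b), the right-hand implication in (4.4) holds because $f_i$ and all the $y_j$ vanish on $S$. All remaining implications follow from (4.3) and $\varepsilon\le\eta$.

In case (a), if $\lambda_i=0$, there is no strict arc from $*$ to $i$, which completes (4.6). If $\lambda_j>0$, apply (4.7) to the last strict arc of a walk ending at $j$. This gives $\sigma_j<\gamma\eta\sigma_*$ and completes (4.5). Finally let $i\notin J$ and $\lambda_i>0$. Then $i$ is entered either by a strict arc or by an ordinary arc from a basic row of positive level. Either way $\sigma_i<\gamma\sigma_*$. Evaluating $\varphi_i$ at $z$ and using the greedy property, we get
$$|\varphi_i|=\Big|f_i(z)-\sum_jC_{ij}\sigma_j\Big|\le c(\gamma+\varepsilon)\quad\text{on }L,$$
with $c$ independent of $\gamma$. This constant value of $\varphi_i$ is determined by $i$ and $J$, so it belongs to a fixed finite set. For sufficiently small $\gamma$ and $\varepsilon_0$ it must be zero. This completes (4.4) and proves the claim.

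*Step 3. The set $T$ and its distance from $S'$.* Put $\hat f_j=y_j$ for $j\in J$. For $i\notin J$ put
$$\hat f_i=\begin{cases}\displaystyle\varphi_i+\sum_{\lambda_j=0}C_{ij}y_j&\text{if }\lambda_i=0,\\[2ex]\displaystyle\varphi_i'+\sum_{\lambda_j<\lambda_i}C_{ij}'y_j+\sum_{\lambda_j=\lambda_i}C_{ij}y_j&\text{if }\lambda_i>0.\end{cases}$$
Define
$$\Pi x=x-\sum_{\lambda_j>0}y_j(x)Y_j,\qquad T=\Pi\{x\in L'\mid\hat f(x)\ge0\}.$$

We measure distance from $z$ by
$$|v|=\max\{\|v\|,\ \max_i|G_i'v|/\sigma_i\},\qquad w(x)=1+|x-z|.$$
Then $|y_j(x)|\le\sigma_jw(x)$ and $1+\|x\|\le cw(x)$. For $i\notin J$, the difference $f_i'-\hat f_i$ equals
$$\sum_{\lambda_j\ge\lambda_i}(C_{ij}'-C_{ij})y_j+\sum_{\lambda_j>\lambda_i}C_{ij}y_j,$$
with the additional term $\varphi_i'-\varphi_i$ if $\lambda_i=0$. So (4.5) and (4.6) give a constant $c_2$ such that, for all $i$ and all $x\in L'$,
$$|\hat f_i(x)-f_i'(x)|\le c_2\eta\,\sigma_iw(x),\qquad\|\Pi x-x\|\le c_2\eta\,w(x).\tag{4.8}$$
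Take $\varepsilon_0$ so small that $4c_1c_2\eta\le1$. Then $\hat f(z)\ge\sigma/2$.

Let $s\in S'$. By (2.2), $w(s)\le c(1+\|s\|)$. With $\delta=c_2\eta w(s)$ we have $\hat f(s)\ge-\delta\sigma$. Thus $x=(s+2\delta z)/(1+2\delta)$ lies in $L'$ and satisfies $\hat f(x)\ge0$. Since $w(x)\le w(s)$,
$$\|\Pi x-s\|\le\delta+2\delta\|s-z\|\le c\eta(1+\|s\|)^2.$$

Conversely, let $x\in L'$ satisfy $\hat f(x)\ge0$, and put $\delta=c_2\eta w(x)$. Then $f'(x)\ge-\delta\sigma$, so $s=(x+\delta z)/(1+\delta)$ lies in $S'$. Apply (2.2) to $s$ and multiply by $1+\delta$. This gives
$$|x-z|\le c_1(1+\delta+\|x-z\|)\le c_1(1+2\delta+\|\Pi x-z\|).$$
Since $2c_1\delta\le w(x)/2$, we conclude that
$$w(x)\le c(1+\|\Pi x\|).\tag{4.9}$$
Therefore $\|\Pi x-s\|\le\delta+\delta\|x-z\|\le c\eta(1+\|\Pi x\|)^2$.

*Step 4. $T$ is a limit set.* For $t>0$ let
$$\Lambda_tx=x-\sum_j(1-t^{\lambda_j})y_j(x)Y_j.$$
This invertible affine map preserves $L$, multiplies $y_j$ by $t^{\lambda_j}$, and leaves the $\varphi_i$ and $\varphi_i'$ unchanged. It tends to $\Pi$ as $t\downarrow0$. For $i\notin J$ with $\lambda_i>0$ put
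$$f_i^t=f_i+t^{\lambda_i}\varphi_i'+\sum_{\lambda_j<\lambda_i}t^{\lambda_i-\lambda_j}C_{ij}'y_j,$$
and put $f_i^t=f_i$ for all other rows. The affine space $\Lambda_tL'\subseteq L$ has dimension at least $n-l$. By Lemma 2.4 it is the solution set of a perturbation of $Dx=d$ of size at most $t$. Hence
$$S^t=\{x\in\Lambda_tL'\mid f^t(x)\ge0\}$$
is a perturbed set, and the size of the perturbation tends to zero with $t$.

By (4.4), $t^{-\lambda_i}f_i^t(\Lambda_tx)\to\hat f_i(x)$ on $L$. Parametrize $L'$ with origin $z$ and apply Lemma 2.3. Its hypotheses hold because $\hat f(z)>0$ and because, by (4.9), $\Pi$ is constant on no ray contained in $\{x\in L'\mid\hat f(x)\ge0\}$. We obtain $S^t\to T$. ∎

If $S$ is bounded, (1.1) places all perturbed sets of small size in one ball. The restriction on $x^*$ in case (a) then disappears.

COROLLARY 4.10. *If $S$ is bounded and $\varepsilon$ is small enough, every nonempty $S'$ is within Hausdorff distance $c\varepsilon^{1/(\mu(G)+1)}\le c\varepsilon^{1/(n+1)}$ of a limit set.*

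In case (b) the estimate is linear in $\varepsilon$ whenever $\mu(B)=1$. This covers hidden equalities in general position. It also covers independent equations written as pairs, despite the variety of limit sets found in Proposition 3.1.

**5. On the sharpness of the results.** We now show that the exponent $1/\mu(B)$ can be attained and that curves of high degree can be necessary. For this we use polytopes from whose vertices the perturbed matrix can be read off; the device is that of Gale diagrams [Ziegler (1995)].

Let $r\ge2$ and $x=(\xi,y)$, with $\xi\in\mathbb R^{3r-1}$ and $y\in\mathbb R^r$. For an $r\times r$ matrix $Z$ with zero diagonal and $\|Z\|\le1$, let $F(Z)$ be the $4r\times r$ matrix obtained by stacking the four blocks $I$, $-I$, $I+Z$, $-I-Z$. In any such stacked matrix, *group $j$* consists of the $j$th rows of the four blocks. A *transversal* consists of one row from each group. Our systems are
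$$-2\cdot\mathbf 1\le\xi\le2\cdot\mathbf 1,\qquad F(Z_0)y\le0,\tag{5.1}$$
with $Z_0$ strictly upper triangular. Thus $S$ is a cube in the subspace $y=0$, and the last $4r$ inequalities are the hidden equalities.

Write $F(Z)=\binom IM$ and put $V(Z)=(-M\ \ I)$, so that $\ker V(Z)=\operatorname{range}F(Z)$. The rows of $F(Z)$ sum to zero, so each column of $V(Z)$ sums to one. Let $p_1,\dots,p_{4r}$ be these columns with their last entries deleted, and let $\Gamma(Z)$ be their convex hull. This polytope contains the standard simplex and lies in the unit ball. The affine dependencies among the $p_i$ form the range of $F(Z)$.

Put $\zeta(\xi)=(0,\xi,1-\sum_k\xi_k)\in\mathbb R^{4r}$. The vectors $s=\zeta(\xi)-F(Z)u$ are exactly the solutions of $V(Z)s=(\xi,1-\sum_k\xi_k)$. Hence
$$\Gamma(Z)=\{\xi\mid F(Z)u\le\zeta(\xi)\text{ for some }u\}.\tag{5.2}$$
Every such $u$ has $\|u\|\le1$, because the components of $s\ge0$ sum to one and the first $r$ of them are the $-u_j$.

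LEMMA 5.3. *There are positive constants $\delta_0$ and $c_3$, depending only on $r$, with the following property. Let $\|Z\|\le\delta_0$. Let $S_\nu$ be perturbed sets for (5.1), with sizes tending to zero, whose projections $\Gamma_\nu$ on $\xi$-space are at Hausdorff distances $\delta_\nu\le\delta_0$ from $\Gamma(Z)$. Let $B_\nu$ be the matrix of coefficients of $y$ in the last $4r$ perturbed inequalities. Then, along a subsequence, there is a fixed permutation matrix $P$ such that:*

(i) *every transversal of $PF(Z_0)$ is nonsingular;*

(ii) *if $B_\nu^1$ and $B_\nu^3$ are the first and third blocks of $PB_\nu$, and $C_\nu=B_\nu^3(B_\nu^1)^{-1}$, then*
$$\|\Delta_\nu C_\nu\Delta_\nu'-(I+Z)\|\le c_3\delta_\nu$$
*for some positive diagonal matrices $\Delta_\nu,\Delta'_\nu$.*

*Proof.* Take $\nu$ large. By (1.1), $y$ is small on $S_\nu$, and by hypothesis $\|\xi\|\le1+\delta_0$ there. So the perturbed bounds on $\xi$ are nowhere tight on $S_\nu$, and by convexity they can be deleted. Thus $S_\nu=\{(\xi,y)\mid B_\nu y\le b_\nu(\xi)\}$ with $b_\nu$ affine.

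Since $F(Z_0)y\ge0$ only for $y=0$, the same is true of $B_\nu$. Let $V_\nu$ be a $3r\times4r$ matrix whose kernel is the range of $B_\nu$. No nontrivial nonnegative combination of its columns $v_i$ vanishes. If $K$ is the cone they generate, then
$$\Gamma_\nu=\{\xi\mid V_\nu b_\nu(\xi)\in K\}.$$

For small $\delta_0$ this set is bounded and has interior points. Therefore the affine map $V_\nu b_\nu$ is injective. Its image, a hyperplane, misses the origin, since otherwise $\Gamma_\nu$ would be a translate of a cone. Write the hyperplane as $\{v\mid\omega(v)=1\}$ with $\omega$ linear. Every $\omega(v_i)$ is positive, for otherwise $K$ would contain a nonzero vector annihilated by $\omega$, and $\Gamma_\nu$ would be unbounded. It follows that $\Gamma_\nu$ is the convex hull of the $4r$ preimages $p_i'$ of the points $v_i/\omega(v_i)$. The affine dependencies among the $p'_i$ form the range of $\operatorname{diag}(\omega(v_i))B_\nu$.

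Every nonzero vector in the range of $F(0)$ has at least two negative entries. So for $Z=0$ no $p_i$ lies in the convex hull of the others. For small $\delta_0$ there are consequently fixed linear functionals $\psi_i$ with $\psi_i(p_k-p_i)\ge1$ for all $k\ne i$. This implies
$$\psi_i(\xi-p_i)\ge\tfrac12\|\xi-p_i\|\quad\text{for }\xi\in\Gamma(Z).$$
The minimum of $\psi_i$ over $\Gamma_\nu$ is at most $\psi_i(p_i)+c\delta_\nu$ and is attained at some $p_k'$. That point is within $\delta_\nu$ of $\Gamma(Z)$, and therefore within $c\delta_\nu$ of $p_i$. For small $\delta_0$ this defines a bijection between the two lists of points. Along a subsequence the bijection is a fixed permutation $P$.

Relabel the $p_i'$ accordingly. The matrix with columns $(p_i',1-\sum_kp'_{ik})$ is within $c\delta_\nu$ of $V(Z)$. Its kernel is therefore the range of a matrix $F'=\binom I{M'}$ with $\|F'-F(Z)\|\le c\delta_\nu$. This kernel is the space of affine dependencies, so $F'=\Delta PB_\nu U$ with $\Delta$ positive diagonal and $U$ invertible. Comparing first and third blocks shows that $B^1_\nu$ is invertible and proves (ii).

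To prove (i), consider the partitions of the rows of a $4r\times r$ matrix into four sets of size $r$. Define the *weight* of a partition to be the absolute value of the product of its four determinants. For $F(0)$, partitions into transversals have weight $1$ and all others have weight $0$. Hence for $F'$, if $\delta_0$ is small, every partition into transversals has at least half the maximum weight.

The weights for $PB_\nu$ are proportional to those for $F'$. So the same statement holds for $PB_\nu$, and in the limit for $PF(Z_0)$. For the latter matrix the maximum weight is positive, because the four blocks of $F(Z_0)$ are nonsingular. Since every transversal belongs to a partition into transversals, (i) follows. ∎

By (i) and Cramer's rule, $C_\nu$ converges to the matrix $C$ formed in the same way from $PF(Z_0)$, and the diagonal entries of $C$ are nonzero. Notice that, for a given $Z_0$, only finitely many matrices $C$ can occur.

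THEOREM 5.4. *Let $r\ge2$. In (5.1), let $Z_0$ have ones in the positions $(j,j+1)$, $j<r$, and zeros elsewhere. Then $\mu(B)=r$. There is $c>0$ such that, for every small $\eta>0$, some perturbation of size at most $2\eta^r$ yields a nonempty set $S'$ in the unit ball whose Hausdorff distance from every limit set is at least $c\eta$.*

*Proof.* The hidden equalities are $y_j=0$ for $j\le r$, $y_j+y_{j+1}=0$ for $j<r$, and $y_r=0$ once more, each written as a pair. The rows in groups $j,\dots,r$ form a connected set of rank $r-j+1$, so $\mu(B)=r$.

Read indices modulo $r$, and let $Z$ have the entry $\eta$ in all $r$ positions $(j,j+1)$ and zeros elsewhere. In the inequalities of (5.2), substitute $u_j=\eta^{-r-j}y_j$ for $1\le j\le r$, and multiply group $j$ by $\eta^{r+j}$. The left-hand sides become those of $F(Z_0)y$, except that two rows of group $r$ become $\pm(y_r+\eta^ry_1)$. The right-hand sides have coefficients of order $\eta^{r+1}$. Together with the bounds on $\xi$, this is a perturbation of (5.1) of size at most $2\eta^r$. Its solution set $S'$ lies in the unit ball and projects onto $\Gamma(Z)$.

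Suppose that a limit set $T$ is within $\gamma\eta$ of $S'$, where $\gamma=1/(4c_3)$. Take $S_\nu\to T$. Lemma 5.3 applies with $\delta_\nu\le2\gamma\eta$, so the entries of $\Delta_\nu C_\nu\Delta_\nu'$ are within $\eta/2$ of those of $I+Z$. The quantity
$$\chi(C)=\prod_{j=1}^r\frac{C_{j,j+1}}{C_{jj}}$$
is unchanged by scaling rows and columns. Hence $(\eta/3)^r\le\chi(C_\nu)\le(3\eta)^r$. The limit $C$ has nonzero diagonal, so $\chi(C)$ obeys the same bounds. But $\chi(C)$ belongs to a finite set that does not depend on $\eta$. For small $\eta$ this is impossible. ∎

The sets $S'$ in this theorem satisfy the hypothesis of Theorem 4.2(b) with $R=\theta=1$, so the exponent there cannot be raised. Since $n=4r-1$, no exponent greater than $4/(n+1)$ can replace $1/(n+1)$ in Corollary 4.10 for these dimensions. We do not claim that $1/\mu(B)$ is the best exponent for every individual system, and we have not decided whether the extra $1$ in Theorem 4.2(a) is needed.

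Our last result shows that the degree bound in Theorem 4.1 has the right order.

THEOREM 5.5. *Let $r\ge4$ be even and let $Z_0=0$ in (5.1). There is a limit set $T$ with $n-\dim T=r$ such that any polynomial data which equal the given data at $t=0$, and whose solution sets tend to $T$ as $t\downarrow0$, have degree at least $r/4$. In particular, for $r\ge6$ this limit set is reached along no straight line.*

*Proof.* Put $k=r/2$ and fix a small $\eta>0$. Let $Z$ have the entry $\eta$ in the positions $(j+1,j)$ for $j<r$ and $(k+j,j)$ for $j\le k$, and zeros elsewhere. In (5.2) substitute $u_j=t^{-j}y_j$ and multiply group $j$ by $t^j$. Since $Z$ is strictly lower triangular, this gives perturbations of (5.1) of size $O(t)$. Their solution sets tend to $T=\Gamma(Z)\times\{0\}$.

Suppose that $T$ is reached along polynomial data of degree $q$, and let $B(t)$ be the matrix of coefficients of $y$ in the last $4r$ inequalities. Apply Lemma 5.3 along a sequence $t_\nu\downarrow0$; here $\delta_\nu\to0$. By (i), $P$ cannot place two parallel rows of $F(0)$ in different groups. So each group of $PF(0)$ consists of four parallel rows, and $C$ is diagonal. The matrix $C(t)=B^3(t)B^1(t)^{-1}$ therefore has off-diagonal entries $O(t)$.

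Write $\Delta_\nu=\operatorname{diag}(\rho_j)$ and $\Delta'_\nu=\operatorname{diag}(\tau_j)$. By (ii), the products $\rho_j\tau_j$ stay between positive constants, and $\rho_{j+1}\tau_jC_{j+1,j}(t_\nu)\to\eta$. Hence
$$\tau_{j+1}/\tau_j=O(t_\nu).$$

Let $W(t)$ be the lower left $k\times k$ block of $C(t)$. The corresponding block of $I+Z$ is triangular with determinant $\eta^k$. So
$$\det W(t_\nu)\prod_{j=1}^k\rho_{k+j}\tau_j\to\eta^k.$$
It follows that $\det W(t_\nu)$ is nonzero for large $\nu$, and that
$$\det W(t_\nu)=O\Big(\prod_{j=1}^k\tau_{k+j}/\tau_j\Big)=O\big(t_\nu^{k^2}\big).$$
Up to sign, $\det W(t)\det B^1(t)$ is the $r\times r$ minor formed from the last $k$ rows of $B^1(t)$ and the last $k$ rows of $B^3(t)$. It is thus a nonzero polynomial of degree at most $qr$ that vanishes to order at least $k^2$ at $t=0$. Therefore $q\ge k^2/r=r/4$. ∎

## REFERENCES

[1] K. AVRACHENKOV, R. S. BURACHIK, J. A. FILAR AND V. GAITSGORY (2012), *Constraint augmentation in pseudo-singularly perturbed linear programs*, Math. Program., 132, pp. 179–208.

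[2] K. AVRACHENKOV, J. A. FILAR, V. GAITSGORY AND A. STILLMAN (2016), *Singularly perturbed linear programs and Markov decision processes*, Oper. Res. Lett., 44; arXiv:1611.07388.

[3] A. BEN-TAL AND A. NEMIROVSKI (2001), *On polyhedral approximations of the second-order cone*, Math. Oper. Res., 26, pp. 193–205.

[4] J. CAMACHO, M. J. CÁNOVAS, H. GFRERER AND J. PARRA (2025), *Lipschitz upper semicontinuity of linear inequality systems under full perturbations*, arXiv:2505.02575.

[5] J. W. DANIEL (1973), *On perturbations in systems of linear inequalities*, SIAM J. Numer. Anal., 10, pp. 299–307.

[6] G. B. DANTZIG, J. FOLKMAN AND N. SHAPIRO (1967), *On the continuity of the minimum set of a continuous function*, J. Math. Anal. Appl., 17, pp. 519–548.

[7] A. J. HOFFMAN (1952), *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49, pp. 263–265.

[8] R. G. JEROSLOW (1973), *Asymptotic linear programming*, Oper. Res., 21, pp. 1128–1141.

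[9] Z.-Q. LUO AND P. TSENG (1994), *Perturbation analysis of a condition number for linear systems*, SIAM J. Matrix Anal. Appl., 15, pp. 636–660.

[10] J. OXLEY (2011), *Matroid Theory*, 2nd ed., Oxford University Press, Oxford.

[11] A. A. PERVOZVANSKII AND V. G. GAITSGORI (1988), *Theory of Suboptimal Decisions: Decomposition and Aggregation*, Kluwer, Dordrecht.

[12] S. M. ROBINSON (1975), *Stability theory for systems of inequalities. Part I: Linear systems*, SIAM J. Numer. Anal., 12, pp. 754–769.

[13] S. A. VAVASIS AND Y. YE (1996), *A primal-dual interior point method whose running time depends only on the constraint matrix*, Math. Program., 74, pp. 79–120.

[14] G. M. ZIEGLER (1995), *Lectures on Polytopes*, Springer, New York.
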